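# Linear Gaussian Covariance Models: Unimodality Threshold, Global Convergence and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the sample size at which the likelihood of a linear Gaussian covariance model becomes unimodal. For models with $k$ parameters in dimension $p$, the worst-case threshold is $\min\{k,\,k^{1/4}p^{3/4}\}$, up to absolute constants. Above it, with high probability, the likelihood has a single critical point, this point has the parametric estimation error, and damped Fisher scoring reaches it from every start. Below it, there are models whose likelihood is unbounded or has a spurious local maximum. No logarithm or condition number enters the threshold. Thus $O(k)$ samples suffice in any dimension, whereas in terms of the dimension alone, order $p^{5/4}$ samples are necessary and sufficient.

## 1 Introduction

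Many learning problems ask for a covariance matrix that is an unknown linear combination of known matrices. Examples include the kernel weights of a Gaussian process prior, variance components, Toeplitz covariances, correlation matrices and covariances with prescribed zeros. Anderson (1973) studied maximum likelihood for these linear covariance models and gave the scoring iteration that is still used to fit them. The likelihood is not concave, and it can have several local maxima even in small models (Drton and Richardson, 2004; Sturmfels et al., 2020).

Local search nevertheless tends to work. The main explanation is due to Zwiernik, Uhler and Richards (2017). They showed that the log-likelihood is concave on the region $\{\Sigma\prec 2S\}$, where $S$ is the sample covariance, and that this region contains the true covariance with high probability once the sample size $n$ is about $14p$. They concluded that estimation then behaves like a convex problem. This leaves the global question open. The argument does not exclude local maxima outside the region, and the region is empty when $n<p$. How many samples make the likelihood unimodal on the whole model?

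The difficulty is that the model is not compact and the derivatives of the likelihood blow up at its boundary. Standard uniform convergence bounds therefore depend on the dimension, on condition numbers, or on an artificial bound on the parameters. Moreover, when $k>n$ the estimation error need not be small in the Fisher metric.

We show that the answer, in the worst case over models, is

$$n_*(k,p)=\min\{k,\;k^{1/4}p^{3/4}\}.$$

### 1.1 Summary of Contributions & Findings

- **Unimodality:** With $n\ge Cn_*(k,p)$ samples, the likelihood of any linear covariance model has exactly one critical point with high probability, and that point is the global maximum.
  - In particular, $Ck$ samples suffice however large $p$ is.
- **Convergence and estimation:** Damped Fisher scoring finds this point from every start, with an explicit iteration bound. Its squared relative Frobenius error is $O(k/n)$.
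- **Sharpness:** With $n\le cn_*(k,p)$ samples, the conclusion fails for some model.
  - No fixed multiple of $p$ is enough for all models. For $p\le n\le cp^{5/4}$, spurious local maxima can occur, and the global maximum can lie outside $\{\Sigma\prec2S\}$.

Sec. 2 describes the model and the algorithm, and Sec. 3 states the theorems. Sec. 4 gives the extremal models and Sec. 5 gives applications. Earlier work is discussed in Sec. 6, and Sec. 7 concludes. Proofs are in the Appendix.

## 2 The Scoring Algorithm

### 2.1 Background

For symmetric $p\times p$ matrices, let $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. For $\Sigma\succ0$, put

$$\langle X,Y\rangle_\Sigma=\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}Y),\qquad \|X\|_\Sigma=\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_F .$$

A *linear covariance model* is a set $\mathcal M=\{\Sigma\in G_0+\mathcal L:\Sigma\succ0\}$, where $G_0$ is symmetric and $\mathcal L$ is a linear space of symmetric matrices of dimension $k\ge1$. Given observations $y_1,\dots,y_n$, let $S=n^{-1}\sum_iy_iy_i^\top$. Maximizing the likelihood is the same as minimizing

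$$\ell(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).$$

With $M=\Sigma^{-1}$, the directional derivatives are

$$\ell'(\Sigma)[U]=\langle\Sigma-S,U\rangle_\Sigma,\qquad \ell''(\Sigma)[U,U]=2\|M^{1/2}UMS^{1/2}\|_F^2-\|U\|_\Sigma^2. \tag{1}$$

A point of $\mathcal M$ is *critical* if $\ell'(\Sigma)[U]=0$ for all $U\in\mathcal L$.

### 2.2 Damped Fisher Scoring

Let $\operatorname{grad}(\Sigma)$ be the projection of $\Sigma-S$ onto $\mathcal L$ in the inner product $\langle\cdot,\cdot\rangle_\Sigma$. Define $g(\Sigma)=\|\operatorname{grad}(\Sigma)\|_\Sigma$ and $\Lambda(\Sigma)=\lambda_{\max}(\Sigma^{-1}S)$.

> **Algorithm 1.** Start from any $\Sigma_0\in\mathcal M$. For $t=0,1,2,\dots$, set
> $$\Sigma_{t+1}=\Sigma_t-\frac{\operatorname{grad}(\Sigma_t)}{16\Lambda(\Sigma_t)+2g(\Sigma_t)}.$$

**Remark 1.** With step size one, this is the iteration of Anderson (1973). Each step requires a $k\times k$ linear system and a $p\times p$ eigenvalue computation. The damped step has $\|\cdot\|_{\Sigma_t}$-norm at most $1/2$, so all iterates are positive definite.

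### 2.3 Why Does Local Search Work?

The problem and the algorithm are equivariant under congruence. We may therefore choose coordinates in which any given point of $\mathcal M$ is the identity. In such coordinates, write

$$\Sigma=I+H\quad(H\in\mathcal L),\qquad A=\Sigma^{-1}-I=-H(I+H)^{-1},\qquad W=S-I .$$

Then $\|H\|_\Sigma=\|A\|_F$, and (1) gives

$$F(A):=\ell'(\Sigma)[H]=\langle A^2,S\rangle+\langle A,W\rangle=\|A\|_F^2+\langle A^2+A,W\rangle. \tag{2}$$

If $I$ is the true covariance, then $\mathbb EF(A)=\|A\|_F^2$. The expected loss thus increases along every ray leaving the truth, although it is not convex. Our task is to control the random term in (2) over the entire model. For $k\le p$ we use rays from the truth. For $k>p$ we first construct a critical point and use rays from there.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1.** The observations are independent with law $\mathcal N(0,\Sigma^*)$, and $\Sigma^*\in\mathcal M$.

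**Remark 2.** We assume nothing about eigenvalues, commutativity or the size of the parameters. An unknown mean is handled by using the unbiased sample covariance and replacing $n$ by $n-1$.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 3.2 Above the Threshold

**Theorem 1.** *(Unimodality)* There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, $\delta\in(0,1/2)$, and

$$n\ge C_0\big(n_*(k,p)+\log(1/\delta)\big).$$

Then, with probability at least $1-\delta$, the loss $\ell$ has exactly one critical point $\hat\Sigma$ in $\mathcal M$. This point is the global minimizer, and

$$\|\hat\Sigma-\Sigma^*\|_{\Sigma^*}^2\le C\,\frac{k+\log(1/\delta)}{n}.$$

**Remark 3.** When $n\ge C_0(k+\log(1/\delta))$, the result also holds on any closed convex subset of $\mathcal M$ that contains $\Sigma^*$, with first-order stationary points in place of critical points. This covers nonnegative variance components.

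**Theorem 2.** *(Global convergence)* Under the conditions of Theorem 1, the following also holds with probability at least $1-\delta$. For every $\Sigma_0\in\mathcal M$, every $\varepsilon\in(0,1)$ and every

$$T\ge C\Big(1+\frac pn\Big)\Big(\ell(\Sigma_0)-\ell(\hat\Sigma)+\log\frac2\varepsilon\Big),$$

Algorithm 1 satisfies $\ell(\Sigma_T)-\ell(\hat\Sigma)\le\varepsilon$ and $\|\Sigma_T-\hat\Sigma\|_{\Sigma^*}^2\le\varepsilon$.

If $G_0=0$ and $\Sigma_0$ is first multiplied by $\operatorname{tr}(\Sigma_0^{-1}S)/p$, then $\ell(\Sigma_0)-\ell(\hat\Sigma)\le p\log\kappa+3p$. Here $\kappa$ is the ratio of the extreme eigenvalues of $\Sigma_0^{-1}\Sigma^*$.

**Remark 4.** In the last case the number of iterations is polynomial in $p$, $\log\kappa$ and $\log(1/\varepsilon)$. Conditioning never affects the required sample size.

### 3.3 Below the Threshold

**Theorem 3.** *(Sharpness)* There is an absolute constant $c_0>0$ with the following property. Let $k\le p(p+1)/2$ and $1\le n\le c_0n_*(k,p)$. For each applicable statement below, there is a model of dimension at most $k$, containing $\Sigma^*=I_p$, in which the statement holds with probability at least $0.9$.

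1. If $n\le p/32$: the loss is unbounded below.
2. If $n>p/32$: the loss has a global minimizer, and also a local minimizer that is not global.
3. If $n>p/32$: global minimizers exist, and none satisfies $\Sigma\prec2S$.

**Remark 5.** Taking $k$ of order $p^2$ in Theorems 1 and 3 gives the threshold $p^{5/4}$ over all models in dimension $p$. Statement 3 is consistent with the concavity theorem of Zwiernik et al. (2017). It shows that the region of concavity can contain the truth and still miss the maximum likelihood estimator.

## 4 Proof of Concept

Two models explain the two terms in $n_*(k,p)$. Either can be padded with a fixed identity block, which changes $\ell$ only by a constant.

**Example 1: Interpolation.** Let

$$\Sigma(u)=\begin{pmatrix}I_q&u\\u^\top&1\end{pmatrix},\qquad u\in\mathbb R^q,\ |u|<1 .$$

When $n$ is much smaller than $q$, the last coordinate of the data is fitted exactly by a unit-norm combination of the others. The likelihood is then unbounded.

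**Example 2: Accumulated bias.** Let $m\le q$ and $a>0$. With $U\in\mathbb R^{m\times q}$ and a symmetric $m\times m$ matrix $V$ as free parameters, let

$$\Sigma(U,V)=\begin{pmatrix}I_q&U^\top&0\\U&V&0\\0&0&1+at\end{pmatrix},\qquad t=\frac{\operatorname{tr}V-m}{\sqrt m}.$$

If the last coordinate is ignored, maximum likelihood overestimates each diagonal entry of $V$ by about $q^2/n^2$. These errors add up to a bias of about $\sqrt m\,q^2/n^2$ in $t$. The last coordinate, however, favors $t\approx0$. Once the bias exceeds a constant, the two parts of the likelihood can create separate optima. For $q\asymp p$ and $m\asymp k/p$, this happens when $n\lesssim k^{1/4}p^{3/4}$.

## 5 Applications

**Distribution learning.** By Theorem 1 and Pinsker's inequality, maximum likelihood learns any linear covariance model to total variation distance $\varepsilon$ from $O((k+\log(1/\delta))/\varepsilon^2)$ samples.

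For small $\varepsilon$, the order $k/\varepsilon^2$ is optimal for every model. Indeed, a $\|\cdot\|_{\Sigma^*}$-ball of radius $O(\varepsilon)$ in $\mathcal M$ contains $4^k$ points whose separation is a large multiple of $\varepsilon$. Their pairwise Kullback–Leibler divergences are $O(\varepsilon^2)$, and their total variation distances are comparable to their separation (Devroye et al., 2018). Fano's inequality gives the claim.

**Shared Gaussian process priors.** Suppose $n$ independent tasks are observed at the same $p$ inputs, with covariance $\sum_{j\le k}\theta_jK_j$ for known kernel matrices $K_j$. Then $O(k)$ tasks make the marginal likelihood unimodal, for any kernels and any number of inputs.

## 6 Related Work

The closest work is Zwiernik et al. (2017), discussed in Sec. 1. Algebraic studies count the complex critical points of $\ell$ and compute them numerically (Sturmfels et al., 2020; Coons et al., 2020). Other work replaces the likelihood by a convex criterion (Zwiernik, 2023). For general nonconvex losses, Mei et al. (2018) transfer the population landscape to the sample when $n\gtrsim k\log k$. Their result needs a bounded parameter set, and its constants depend on smoothness and tail bounds that are not uniform over our models.

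For the family $\theta_1K+\theta_2I$, Chen et al. (2020) and Yue and Al Kontar (2021) analyze stochastic gradient methods through a relaxed convexity property: the expected gradient is positively correlated with the parameter error. The expectation of (2) is their computation, written for matrices that need not commute. Their guarantees assume eigenvalue decay and bounded iterates.

Several of our tools are adapted from elsewhere. Lemma 3 combines the random separation argument of Dudley (1978) with the sign pattern bound of Warren (1968). The polynomial in Lemma 4 is of the kind used to analyze conjugate gradients with outlying eigenvalues (Axelsson and Lindskog, 1986). Treating the fluctuation and the bias of a function of $S$ separately is familiar from Koltchinskii and Lounici (2016). The bias in Example 2 is a higher-order version of the effect found by Neyman and Scott (1948).

## 7 Conclusion

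The likelihood of every linear Gaussian covariance model becomes unimodal by a sample size of order $\min\{k,k^{1/4}p^{3/4}\}$, and this order cannot be lowered. The threshold is a worst case over models, so particular models may need fewer samples. We have not optimized the constants. Misspecified and non-Gaussian data are not covered.

# Appendix

## A Important Lemmas

Unless stated otherwise, we take $\Sigma^*=I$ and use the notation of Sec. 2.3. Thus $W=YY^\top/n-I$, where $Y$ is a $p\times n$ standard Gaussian matrix. Let $\Pi$ be the Frobenius projection onto $\mathcal L$, and put

$$\eta=\sqrt{p/n},\qquad\rho=\sqrt{k/n}.$$

Nets, distances and Lipschitz constants refer to the Frobenius norm. "Lipschitz" without a stated constant means Lipschitz with an absolute constant.

We use three published results.

- **(R1)** For $i\le j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt i+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
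- **(R2)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\||\nabla f|\|_{L^q}$ for $q\ge2$ (Pisier, 1986).
- **(R3)** For $m\ge d$, any $m$ real polynomials of degree at most $D$ in $d$ variables take at most $(4eDm/d)^d$ sign vectors in $\{\pm1\}^m$ (Warren, 1968).

We also need a truncated form of the likelihood equation. For symmetric $H,W$ with $\|H\|<1$, put $Z=W-H$ and

$$\Psi(H,W)=AZ+ZA+AZA,\qquad\text{so that}\qquad \Sigma^{-1}(S-\Sigma)\Sigma^{-1}=W-H+\Psi(H,W). \tag{3}$$

On the set $\|H\|,\|W\|\le t\le1/2$, the map $\Psi$ is $Ct$-Lipschitz in each argument. Fix an absolute $\tau\le1/2$ for which this constant is at most $1/4$ when $t=\tau$. Let $[X]$ be $X$ with its eigenvalues clipped to $[-\tau,\tau]$. Clipping is projection onto a convex set, so

$$\bar\Psi(H,W)=\Psi([H],[W])$$

is globally $\tfrac14$-Lipschitz in each argument.

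Call a random variable $\xi$ *concentrated* if

$$\mathbb P\big(|\xi|>C(\sqrt{x/n}+x/n)\big)\le2e^{-x}\quad\text{for all }x>0.$$

Call it *sub-Gaussian* if this holds without the term $x/n$. A random symmetric matrix $X$ has either property if $\langle U,X\rangle$ has it uniformly over $\|U\|_F\le1$.

**Lemma 1.** The matrix $W$ is concentrated for all $n$ and $p$. If $n\ge p$ and $f$ is Lipschitz, then $f(W)-\mathbb Ef(W)$ is concentrated and $f([W])-\mathbb Ef([W])$ is sub-Gaussian.

**Lemma 2.** Let $X$ be concentrated. Let $\mathcal B$ be a set of symmetric matrices of Frobenius norm at most $b$. Suppose that for each $\epsilon\in(0,1]$ it is covered by $(\Gamma/\epsilon)^d$ balls of radius $\epsilon b$, where $\Gamma\ge2$ and $d\ge1$. Then for $x\ge1$, with probability at least $1-e^{-x}$,

$$\sup_{B\in\mathcal B}|\langle B,X\rangle|\le Cb(\sqrt w+w),\qquad w=\frac{d\log\Gamma+x}{n}.$$

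If $X$ is sub-Gaussian, the bound is $Cb\sqrt w$.

In particular, if $n\ge p$ and $X$ is a centered Lipschitz function of $W$, then with probability at least $1-3e^{-x}$,

$$\|X\|\le C\big(\eta+\sqrt{x/n}+x/n\big),\qquad\|\Pi X\|_F\le C\big(\rho+\sqrt{x/n}+x/n\big). \tag{4}$$

**Lemma 3.** Let $f$ be a polynomial map of degree at most $D\ge1$ from $\mathbb R^d$ to a Euclidean space. For $\epsilon\in(0,1]$, every $\epsilon$-separated subset of $\{f(\theta)/|f(\theta)|:f(\theta)\ne0\}$ has at most $(CD/\epsilon)^{2d}$ points.

The next lemma removes the dependence on $p$.

**Lemma 4.** For $R\ge1$ and $\epsilon\in(0,1]$, the set

$$\mathcal A_R=\{\Sigma^{-1}-I:\ \Sigma\in\mathcal M,\ \|\Sigma^{-1}-I\|_F\le R\}$$

has an $\epsilon$-net with at most $(CR/\epsilon)^{Ck}$ points.

The next lemma is the source of the exponents $1/4$ and $3/4$.

**Lemma 5.** Let $n\ge p$. For every symmetric $W$, the equation $H=\Pi\big(W+\bar\Psi(H,W)\big)$ has a unique solution $\hat H(W)$. Put

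$$G(W)=W-\hat H(W)+\bar\Psi(\hat H(W),W).$$

Both $\hat H$ and $G$ are Lipschitz, $\Pi G=0$, and

$$\|\mathbb E\hat H(W)\|_F+\|\mathbb EG(W)\|_F\le C\eta^3\rho=C\Big(\frac{k^{1/4}p^{3/4}}{n}\Big)^2 .$$

The last lemma is deterministic.

**Lemma 6.** Choose coordinates in which a critical point of $\ell$ equals $I$, and write $S=I+K$. Suppose that $\|K\|\le1/14$ and

$$|\langle K,B\rangle|\le\tfrac1{14}\sqrt{\operatorname{rank}B}\,\operatorname{dist}(B,\mathcal L)\quad\text{for all }B\succeq0 .$$

Then $\tfrac12\|A\|_F^2\le F(A)\le\tfrac32\|A\|_F^2$ throughout $\mathcal M$.

## B Proof of Theorems

### B.1 Proof of Theorem 1

Along with the theorem, we prove that $\frac12I\preceq\hat\Sigma\preceq2I$ and that, for all $\Sigma\in\mathcal M$,

$$c\min\{1,\|\Sigma-\hat\Sigma\|_F^2\}\le\min\{1,\ell(\Sigma)-\ell(\hat\Sigma)\}\le Cg(\Sigma)^2,\qquad\|\Sigma^{-1}\|\le C\big(1+g(\Sigma)^2\big). \tag{5}$$

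Except for the final error estimate, the events below fail with total probability at most $Ce^{-cn}$. This is at most $\delta/4$ for large $C_0$.

#### Case I: $k\le p$

Here we use only that $n\ge C_0(k+\log(1/\delta))$.

**Step 1: large $A$.** Let $R\ge2$ be a power of two, and consider the points of $\mathcal A_R$ with $\|A\|_F>R/2$. By Lemma 4, this shell contains a $1$-net of size at most $(CR)^{Ck}$.

For fixed $A\ne0$, the ratio $\zeta=\langle A^2,S\rangle/\|A\|_F^2$ is a convex combination, with weights $\lambda_j$, of independent $\chi_n^2/n$ variables. Hence

$$\mathbb P(\zeta\le t)\le e^{n/2}\,\mathbb Ee^{-n\zeta/(2t)}=e^{n/2}\prod_j(1+\lambda_j/t)^{-n/2}\le(et)^{n/2}.$$

Take $t=4R^{-1/2}$. Every net point $A'$ then satisfies $\langle A'^2,S\rangle\ge R^{3/2}$, except with probability

$$(CR)^{Ck}(4eR^{-1/2})^{n/2}\le R^{-n/8}.$$

The last inequality holds once $R$ and $n/k$ exceed absolute constants.

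Next apply Lemma 2 to $W$, with $x=n\log R$, on the two sets

$$\mathcal A_R\quad\text{and}\quad\{A^2-A'^2:\ A,A'\in\mathcal A_R,\ \|A-A'\|_F\le1\}.$$

Squaring is $2R$-Lipschitz on $\mathcal A_R$. By Lemma 4, both sets therefore satisfy the hypothesis with $b=2R$, $\Gamma=CR$ and $d=Ck$. Both suprema are at most $CR\log R$, except with probability $2R^{-n}$.

Comparing any $A$ in the shell with a nearest net point $A'$ gives

$$F(A)=\langle A'^2,S\rangle+\operatorname{tr}(A^2-A'^2)+\langle A^2-A'^2,W\rangle+\langle A,W\rangle\ge R^{3/2}-CR\log R .$$

Fix an absolute power of two $R_0$, so large that the probability bound above holds and the right side is at least $R^{3/2}/2$ for all $R>R_0$. Summed over these shells, the failure probabilities are at most $Ce^{-cn}$.

**Step 2: moderate $A$.** Apply Lemma 2 to $\{A^2+A:A\in\mathcal A_{R_0}\}$ with $x=cn$. For small $c$ and large $C_0$, the supremum is at most $\frac12(1/200)^2$. By (2), $F(A)\ge\|A\|_F^2/2$ whenever $1/200\le\|A\|_F\le R_0$.

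Since $H=-A(I+A)^{-1}$, the inequality $\|H\|_F\ge1/100$ implies $\|A\|_F\ge1/200$. Steps 1 and 2 thus give

$$F(A)\ge c\|A\|_F^{3/2}\quad\text{whenever }\|H\|_F\ge1/100. \tag{6}$$

**Step 3: the ball $\|H\|_F\le1/100$.** Apply Lemma 2 to $\{U^2:U\in\mathcal L,\|U\|_F\le1\}$ with $x=cn$. This gives

$$0.99\|U\|_F\le\|US^{1/2}\|_F\le1.01\|U\|_F\quad\text{for all }U\in\mathcal L .$$

In the ball, the eigenvalues of $M=\Sigma^{-1}$ lie in $[0.99,1.02]$, and $\|AS^{1/2}\|_F=\|MHS^{1/2}\|_F\le0.02$. Since $M=I+A$, it follows that

$$0.97\|U\|_F\le\|UMS^{1/2}\|_F\le1.03\|U\|_F.$$

By (1), throughout the ball,

$$\tfrac12\|U\|_F^2\le\ell''(\Sigma)[U,U]\le2\|U\|_F^2\qquad(U\in\mathcal L). \tag{7}$$

**Step 4: conclusion.** By (6), $\ell$ increases strictly along each ray from $I$ once the ray reaches the boundary of the ball. So all critical points lie in the interior of the ball, and the global minimum is attained there. By (7), there is only one critical point $\hat\Sigma$.

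The Frobenius gradient at $I$ is $-\Pi W$, so (7) gives $\|\hat\Sigma-I\|_F\le2\|\Pi W\|_F$. Lemma 2 on the unit ball of $\mathcal L$, with $x=\log(2/\delta)$, proves the error bound. For large $C_0$ this error is at most $1/200$.

Inside the ball, (5) follows from strong convexity. Outside it, $\ell(\Sigma)-\ell(\hat\Sigma)$ is at least its minimum on the boundary, which is at least $c$. Moreover, $g(\Sigma)\ge F(A)/\|A\|_F\ge c\|A\|_F^{1/2}$ and $\|\Sigma^{-1}\|\le1+\|A\|_F$ there. This proves (5).

For Remark 3, note that the direction toward $I$ is feasible from every point of the constraint set. Thus (6) excludes stationary points outside the ball, and (7) gives uniqueness and the same error bound inside it.

#### Case II: $k>p$

Now $\eta^2\le1/C_0$ and $\eta^3\rho\le1/C_0^2$. Fix $\epsilon_0=\min\{\tau,1/56\}$.

**Step 1: a critical point near the truth.** By (4) and Lemma 5, for large $C_0$, we have $\|W\|\le\epsilon_0$ and $\|\hat H(W)\|\le\epsilon_0$ except with probability $Ce^{-cn}$. On this event clipping has no effect. Put $\hat\Sigma=I+\hat H(W)$. By (3),

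$$G(W)=\hat\Sigma^{-1}(S-\hat\Sigma)\hat\Sigma^{-1}.$$

Since $\Pi G=0$, the point $\hat\Sigma$ is critical. The second bound in (4), with $x=\log(6/\delta)$, and Lemma 5 give the stated error bound.

**Step 2: low-rank directions.** Let $\tilde G=G([W])$, which equals $G(W)$ on the event of Step 1. By Lemma 1, $\tilde G-\mathbb E\tilde G$ is sub-Gaussian. By Lemma 5 and (4),

$$\|\mathbb E\tilde G\|_F\le C\eta^3\rho+C\sqrt p\;\mathbb E\big(\|W\|\mathbf 1\{\|W\|>\tau\}\big)\le C\eta^3\rho+C\sqrt n\,e^{-cn}\le\epsilon_0 .$$

For $1\le r\le p$, let $\mathcal U_r$ consist of the nonzero values of the quadratic map

$$J\longmapsto JJ^\top-\Pi(JJ^\top),\qquad J\in\mathbb R^{p\times r},$$

normalized to Frobenius norm one. By Lemma 3, it has $\epsilon$-nets of size $(C/\epsilon)^{2pr}$. The sub-Gaussian case of Lemma 2, with $x=cn+r$, gives

$$\sup_{U\in\mathcal U_r}|\langle U,\tilde G-\mathbb E\tilde G\rangle|\le C\sqrt{r(\eta^2+c)}\le\epsilon_0\sqrt r$$

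for small $c$ and large $C_0$. This holds for all $r$ except with probability $e^{-cn}$. Because $\Pi G=0$, we obtain

$$|\langle G(W),B\rangle|\le2\epsilon_0\sqrt{\operatorname{rank}B}\,\operatorname{dist}(B,\mathcal L)\quad\text{for all }B\succeq0. \tag{8}$$

**Step 3: conclusion.** Change coordinates so that $\hat\Sigma$ becomes $I$. The linear space becomes $\mathcal L'=\hat\Sigma^{-1/2}\mathcal L\hat\Sigma^{-1/2}$, and the sample covariance becomes $I+K$, where

$$K=\hat\Sigma^{-1/2}(W-\hat H)\hat\Sigma^{-1/2}=\hat\Sigma^{1/2}G(W)\hat\Sigma^{1/2}.$$

We have $\|K\|\le4\epsilon_0\le1/14$. Also

$$\operatorname{dist}(\hat\Sigma^{1/2}B\hat\Sigma^{1/2},\mathcal L)\le2\operatorname{dist}(B,\mathcal L').$$

So (8) verifies the remaining hypothesis of Lemma 6. Hence $\ell$ increases strictly along every ray from $\hat\Sigma$, which is therefore the only critical point and the global minimizer.

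It remains to prove (5). The change of coordinates distorts norms by at most a factor of two, so we may work in the new ones. Lemma 6 gives $g(\Sigma)\ge\|A\|_F/2$, which implies the bound on $\|\Sigma^{-1}\|$. With $A_s=(I+sH)^{-1}-I$,

$$\ell(\Sigma)-\ell(\hat\Sigma)=\int_0^1F(A_s)\,\frac{ds}s .$$

For $s\le\min\{1,1/\|H\|_F\}$ we have $\|A_s\|_F\ge s\|H\|_F/2$. So the integral is at least $\min\{1,\|H\|_F^2\}/16$.

If $\|A\|_F\le1/2$, the eigenvalues of $H$ lie in $[-1/3,1]$ and $\|A_s\|_F\le3s\|A\|_F$. The integral is then at most $7\|A\|_F^2\le28g(\Sigma)^2$. If $\|A\|_F>1/2$, then $g(\Sigma)\ge1/4$. This proves (5). ∎

### B.2 Proof of Theorem 2

Add the events $\|S\|\le C(1+p/n)$ and $\operatorname{tr}S\le2p$. By (R1) and a $\chi^2$ tail bound, they fail with probability at most $Ce^{-cn}\le\delta/4$.

Consider one step from $\Sigma$, with step size $\gamma=1/(16\Lambda+2g)$. Every point $\Sigma'$ on the step satisfies $\Sigma'\succeq\Sigma/2$. By (1),

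$$\ell''(\Sigma')[U,U]\le2\Lambda(\Sigma')\|U\|_{\Sigma'}^2\le16\Lambda\|U\|_\Sigma^2 .$$

The loss therefore falls by at least $\gamma g^2-8\Lambda\gamma^2g^2\ge\gamma g^2/2$.

By (5), $\Lambda\le\|S\|\|\Sigma^{-1}\|\le C(1+p/n)(1+g^2)$. Writing $e_t=\ell(\Sigma_t)-\ell(\hat\Sigma)$ and using (5) again, we get

$$e_{t+1}\le e_t-\frac{c\min\{1,e_t\}}{1+p/n}.$$

Together with the first inequality in (5), this proves the iteration bound.

Finally, suppose $G_0=0$. The stated rescaling minimizes $\ell$ over multiples of $\Sigma_0$. One such multiple lies between $I$ and $\kappa I$, and its loss is at most $p\log\kappa+2p$. Also $\ell(\hat\Sigma)\ge\log\det\hat\Sigma\ge-p$. ∎

### B.3 Proof of Theorem 3

Since $1\le n\le c_0n_*(k,p)$, taking $c_0$ small forces $k$ and $p$ to be as large as we need. We also take $c_0<1/32$.

**Statement 1.** Use Example 1 with $q=\min\{k,p-1\}\ge16n$. Let $X\in\mathbb R^{q\times n}$ hold the first $q$ coordinates of the data, and let $v\in\mathbb R^n$ hold the last. Then

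$$\ell=\text{const}+\log(1-|u|^2)+\frac{|v-X^\top u|^2}{n(1-|u|^2)} .$$

By (R1) and a $\chi^2$ tail bound, $\sigma_{\min}(X)\ge5\sqrt q/8$ and $|v|\le3\sqrt q/8$, except with probability $Ce^{-cq}$. The affine space $\{u:X^\top u=v\}$ then has positive dimension and meets the open unit ball. Moving within it toward the unit sphere sends $\ell$ to $-\infty$.

**Statements 2 and 3.** Here $p/32<n\le c_0k$, so $p<k$. Use Example 2 with

$$q=\lfloor p/10^4\rfloor,\qquad m=\min\{q,\lfloor k/(2q)\rfloor\}.$$

The model has dimension at most $2mq\le k$. Also $n\ge300q$ and $m\ge ck/p$.

Discard the padding, and let $S_{ij}$ be the blocks of the sample covariance. Define

$$\hat U=S_{21}S_{11}^{-1},\qquad\hat\Omega=S_{22}-\hat US_{11}\hat U^\top,\qquad\hat t=\frac{\operatorname{tr}\hat\Omega+\|\hat U\|_F^2-m}{\sqrt m}.$$

*The bias.* By standard Gaussian regression theory, $n\operatorname{tr}\hat\Omega\sim\chi^2_{m(n-q)}$. The squared norm of each row of $\hat U$ is distributed as $\chi_q^2/\chi^2_{n-q+1}$, with independent numerator and denominator. This ratio has mean $q/(n-q-1)$ and variance

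$$\frac{2q(n-1)}{(n-q-1)^2(n-q-3)}\le\frac{4q}{n^2}.$$

Therefore, for small $c_0$,

$$b:=\mathbb E\hat t=\frac{\sqrt m\,q(q+1)}{n(n-q-1)}\ge\frac{c\,k^{1/2}p^{3/2}}{n^2}\ge\frac c{c_0^2}\ge100 .$$

By the triangle inequality in $L^2$, the standard deviation of $\hat t$ is at most $\sqrt{2/n}+2\sqrt{mq}/n\le1$. Chebyshev's inequality and (R1) show that, with probability at least $0.9$,

$$\tfrac34b\le\hat t\le\tfrac54b,\qquad\tfrac12I\preceq S\preceq\tfrac32I .$$

We work on this event. On it, $\frac12I\preceq\hat\Omega\preceq\frac32I$ and $\|\hat U\|\le1$. Since $S\succ0$, the sublevel sets of $\ell$ are compact.

*The cost of correcting the bias.* Put $\Omega=V-UU^\top\succ0$, and let $\omega_i$ be the eigenvalues of $\hat\Omega^{-1/2}\Omega\hat\Omega^{-1/2}$. Factor the density by conditioning the second block on the first. After dropping a constant, $\ell=f+h(t)$, where

$$f=\sum_i\Big(\log\omega_i+\frac1{\omega_i}-1\Big)+\|\Omega^{-1/2}(U-\hat U)S_{11}^{1/2}\|_F^2,\qquad h(t)=\log(1+at)+\frac{S_{33}}{1+at}.$$

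Every summand of $f$ is nonnegative. At $(U,\Omega)=(\hat U,\hat\Omega)$ we have $f=0$ and $t=\hat t$.

Consider any point with $t\le\hat t$. Then $\operatorname{tr}\Omega\le\operatorname{tr}V\le3m$. Since $\log\omega+1/\omega-1\ge(1-\omega)^2/2$ for $\omega\le1$,

$$\operatorname{tr}(\hat\Omega-\Omega)\le2\sum_i(1-\omega_i)_+\le2\sqrt{2mf}.$$

Also

$$\|\hat U\|_F^2-\|U\|_F^2\le2\|\Omega^{1/2}\hat U\|_F\,\|\Omega^{-1/2}(\hat U-U)\|_F\le2\sqrt{6mf}.$$

Adding these inequalities gives $\hat t-t\le8\sqrt f$. In particular,

$$f\ge b^2/1024\quad\text{whenever }t\le b/2. \tag{9}$$

*Statement 2.* Take $a=e^{3m+2}$. At the truth, $t=0$ and $\ell\le3m+2$. On $\{t\ge b/2\}$ we have $\ell\ge\log(1+ab/2)>3m+2$, so this set contains no global minimizer.

By (9), on the slice $t=b/2$ we have $\ell\ge\log(1+ab/2)+9$. At $(\hat U,\hat\Omega)$ we have

$$\ell\le\log(1+ab/2)+\log(5/2)+2,$$

which is smaller. So the minimum over $\{t\ge b/2\}$ is attained at a point with $t>b/2$. That point is a local minimizer that is not global.

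*Statement 3.* Take $a=1$. Everywhere $h\ge1+\log S_{33}\ge0$, so (9) gives $\ell\ge b^2/1024$ on $\{t\le b/2\}$. At $(\hat U,\hat\Omega)$,

$$\ell\le\log(1+5b/4)+2<b^2/1024.$$

Every global minimizer therefore has last diagonal entry $1+t>51>2S_{33}$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 1

If $U$ has eigenvalues $\lambda_j$, then $\langle U,W\rangle$ has the law of $n^{-1}\sum_{i,j}\lambda_j(z_{ij}^2-1)$, with independent standard Gaussian $z_{ij}$. Bernstein's inequality gives the first claim.

Let $n\ge p$. As a function of $Y$, $f(W)$ has gradient of norm at most $C\|Y\|/n$. By (R1), the $L^q$ norm of $\|Y\|$ is at most $C(\sqrt n+\sqrt q)$. So (R2) gives

$$\|f(W)-\mathbb Ef(W)\|_{L^q}\le C(\sqrt{q/n}+q/n).$$

Markov's inequality gives the tail bound.

Let $\chi(s)$ be $s^2/n-1$ clipped to $[-\tau,\tau]$. This function is even and $4/\sqrt n$-Lipschitz, and $[W]$ is the upper left block of

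$$\chi\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

For symmetric $X,X'$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$,

$$\|\chi(X)-\chi(X')\|_F^2=\sum_{i,j}\big(\chi(\lambda_i)-\chi(\lambda'_j)\big)^2(u_i^\top u_j')^2\le\frac{16}n\|X-X'\|_F^2 .$$

Thus $f([W])$ is a $C/\sqrt n$-Lipschitz function of $Y$, and (R2) gives the last claim. ∎

### C.2 Proof of Lemma 2

Take covers of radius $b2^{-j}$ for $j\ge0$, starting from the single center $0$. Each $B\in\mathcal B$ is the sum of the differences between its successive centers. At level $j\ge1$ there are at most $(\Gamma2^j)^{2d}$ such differences, each of norm at most $3b2^{-j}$. Apply the tail bound to each with parameter

$$x+2j+2d\log(\Gamma2^j)\le Cjnw.$$

The failure probabilities sum to at most $e^{-x}$. The deviations sum to at most $Cb(\sqrt w+w)$, or to $Cb\sqrt w$ in the sub-Gaussian case.

For the first bound in (4), use Lemma 1 and take $\mathcal B=\{vv^\top:|v|=1\}$. For the second, summing variances over an orthonormal basis of $\mathcal L$ gives $\mathbb E\|\Pi X\|_F^2\le Ck/n$. Then apply Lemma 1 to the Lipschitz function $\|\Pi X\|_F$. ∎

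### C.3 Proof of Lemma 3

Take $N\ge2$ points that are $\epsilon$-separated. A uniformly random hyperplane through the origin separates any two of them with probability at least $\epsilon/\pi$. Put

$$m=\max\{d,\lceil(2\pi/\epsilon)\log N\rceil\}.$$

By a union bound over pairs, some $m$ linear forms give the $N$ points distinct sign vectors in $\{\pm1\}^m$. Compose these forms with $f$ and apply (R3). With $v=(\log N)/d$, we get

$$e^v\le4eD(1+2\pi v/\epsilon)\le(CD/\epsilon)e^{v/2}.$$

Hence $N\le(CD/\epsilon)^{2d}$. ∎

### C.4 Proof of Lemma 4

Matrix inversion is a rational map whose degree grows with $p$. We show that on the relevant set it can be approximated by rational maps whose degree does not.

Let $A\in\mathcal A_R$ be nonzero. If $H$ has eigenvalues $h_i$, then $A$ has eigenvalues $-h_i/(1+h_i)$. Therefore

$$1+h_i\ge\frac1{2R},\qquad\#\{i:h_i>1\}\le4R^2,\qquad\sum_{h_i\le1}h_i^2\le4R^2 .$$

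Let $s=\lceil4R\log(16R^2/\epsilon)\rceil$ and $D=s+\lfloor4R^2\rfloor\le CR^2/\epsilon$. Consider the polynomial

$$\varphi(h)=\Big(\frac{1-h}2\Big)^s\prod_{h_i>1}\frac{h_i-h}{h_i+1}.$$

It has degree at most $D$ and satisfies $\varphi(-1)=1$. It vanishes at the eigenvalues above one, and it lies in $[0,e^{-s/(4R)}]$ at the others.

Since $(\varphi(h)-1)/(1+h)$ is a polynomial, the matrix $B=H(\varphi(H)-I)(I+H)^{-1}$ belongs to $\mathcal K=\operatorname{span}\{H,\dots,H^D\}$. It satisfies

$$\|(I+H)B+H\|_F=\|H\varphi(H)\|_F\le2Re^{-s/(4R)}.$$

Let $\hat B$ minimize $\|(I+H)B+H\|_F$ over $B\in\mathcal K$. Then

$$\|\hat B-A\|_F\le\|(I+H)^{-1}\|\cdot2Re^{-s/(4R)}\le\epsilon/4. \tag{10}$$

Let $j=\dim\mathcal K$, so that $H,\dots,H^j$ is a basis of $\mathcal K$. The normal equations for $\hat B$ in this basis have entries that are polynomials of degree at most $2j+2$ in the coordinates $\theta\in\mathbb R^k$ of $H$. Cramer's rule gives

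$$\hat B=P_j(\theta)/Q_j(\theta),\qquad Q_j(\theta)>0.$$

Here $Q_j$ is the Gram determinant and $P_j$ is matrix-valued. Both are polynomials of degree at most $5D^2$ that depend only on $j$ and $\mathcal L$.

Apply Lemma 3 to the map $(P_j/(2R),Q_j)$. Its normalized value is proportional to $(\hat B/(2R),1)$. Since $\|\hat B\|_F\le2R$, the last coordinate of this unit vector is at least $1/\sqrt2$. So $\hat B$ is an $8R$-Lipschitz function of the unit vector.

For each $j$, the matrices $\hat B$ therefore have an $\epsilon/2$-net of size $(CD^2R/\epsilon)^{2k}$. Take the union over $j\le D$, use (10), and add the point $0$. This gives the required net. ∎

### C.5 Proof of Lemma 5

**Centering.** For $\Xi\in\mathcal L$, the contraction principle gives a unique solution $H_\Xi(W)$ of

$$H=\Pi\big(W+\bar\Psi(H,W)\big)-\Xi .$$

This solution is $2$-Lipschitz in each of $W$ and $\Xi$. Taking $\Xi=0$ gives $\hat H$, and proves all claims except the bound on the means.

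The map $\Xi\mapsto\Pi\,\mathbb E\bar\Psi(H_\Xi(W),W)$ is $\frac12$-Lipschitz. Let $\Xi$ be its fixed point, and put

$$H^\circ=H_\Xi(W),\qquad\nu=\mathbb E\bar\Psi(H^\circ,W).$$

Then $\Xi=\Pi\nu$, $\mathbb EH^\circ=0$ and $\|\hat H-H^\circ\|_F\le2\|\nu\|_F$. Consequently both means in the lemma have norm at most $C\|\nu\|_F$. It suffices to prove that $\|\nu\|_F\le C\eta^3\rho$.

**Expansion.** With $Z=W-H$, the quadratic and cubic parts of $\Psi$ are

$$\Psi_2=-HZ-ZH=2H^2-HW-WH,\qquad\Psi_3=H^2Z+HZH+ZH^2 .$$

Put $\mu=\|H\|+\|W\|$. For all symmetric $H$ and $W$,

$$\|\bar\Psi\|_F\le C\mu\|H\|_F,\quad\|\bar\Psi-\Psi_2\|_F\le C\mu^2\|H\|_F,\quad\|\bar\Psi-\Psi_2-\Psi_3\|_F\le C\mu^3\|H\|_F. \tag{11}$$

For $\mu\le\tau$, this follows from $A=-H+H^2-H^3(I+H)^{-1}$. For $\mu>\tau$, bound each term separately, using $\|\bar\Psi\|_F\le C\|H\|_F$.

Write $X=O_F(a)$ if $\|X\|_F$ has $L^q$ norm at most $C_qa$ for every $q$, with $C_q$ depending only on $q$. Products are estimated by Hölder's inequality.

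Let $H_1=\Pi W$. By (4), the operator norms of $W$, $H_1$ and $H^\circ$ have $L^q$ norms at most $C_q\eta$, and both $H_1$ and $H^\circ$ are $O_F(\rho)$. Hence, by (11),

$$\Delta:=H^\circ-H_1=\Pi\big(\bar\Psi(H^\circ,W)-\nu\big)=O_F(\eta\rho).$$

Since $\mathbb E\langle U,W\rangle\langle U',W\rangle=2\langle U,U'\rangle/n$, every entry of $H_1$ is uncorrelated with every entry of $W-H_1$. Thus

$$\mathbb E\Psi_2(H_1,W)=0. \tag{12}$$

By (11) and the bound on $\Delta$, we have $\bar\Psi(H^\circ,W)=\Psi_2(H_1,W)+O_F(\eta^2\rho)$. Together with (12), this gives

$$\Delta=H_2+O_F(\eta^2\rho),\qquad H_2:=\Pi\Psi_2(H_1,W).$$

Put $Z_1=2H_1-W$. Then

$$\Psi_2(H^\circ,W)=\Psi_2(H_1,W)+\Delta Z_1+Z_1\Delta+2\Delta^2,$$

$$\Psi_3(H^\circ,W)=\Psi_3(H_1,W)+O_F(\eta^3\rho).$$

Replace $\Delta$ by $H_2$ in the two terms linear in $\Delta$, at a cost of $O_F(\eta^3\rho)$. Taking expectations and using (11) and (12), we obtain

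$$\big\|\nu-\mathbb E\Phi(W)-2\,\mathbb E\Delta^2\big\|_F\le C\eta^3\rho,\qquad\Phi(W):=H_2Z_1+Z_1H_2+\Psi_3(H_1,W). \tag{13}$$

**The term $\mathbb E\Delta^2$.** The matrix $\Delta$ is centered. Its local Lipschitz constant as a function of $W$ is at most $C(\|H^\circ\|+\|W\|)$. For $\|U\|_F\le1$, (R2) with $q=2$ therefore gives

$$\mathbb E\langle U,\Delta\rangle^2\le\frac C{n^2}\,\mathbb E\big((\|H^\circ\|+\|W\|)^2\|Y\|^2\big)\le\frac{C\eta^2}n .$$

For a unit vector $v$, summing over the $p$ coordinates of $\Delta v$ yields $\mathbb E|\Delta v|^2\le C\eta^4$. So $\|\mathbb E\Delta^2\|\le C\eta^4$. Also $\operatorname{tr}\mathbb E\Delta^2\le C\eta^2\rho^2$. Since $\mathbb E\Delta^2\succeq0$,

$$\|\mathbb E\Delta^2\|_F^2\le\|\mathbb E\Delta^2\|\operatorname{tr}\mathbb E\Delta^2\le C\eta^6\rho^2 .$$

**The term $\mathbb E\Phi(W)$.** The map $\Phi$ is a homogeneous cubic polynomial whose coefficients do not depend on $n$, and

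$$\|\Phi(W)\|_F\le C(\|W\|+\|\Pi W\|)^2\|\Pi W\|_F. \tag{14}$$

Write $W^{(n)}=n^{-1}\sum_{i\le n}(y_iy_i^\top-I)$ to show the sample size, and expand the cubic. Every term in which some index occurs exactly once has mean zero. Hence $\mathbb E\Phi(W^{(n)})=n^{-2}\,\mathbb E\Phi(W^{(1)})$ for every $n$, and so

$$\mathbb E\Phi(W^{(n)})=(p/n)^2\,\mathbb E\Phi(W^{(p)}).$$

At sample size $p$, (4) and (14) give $\mathbb E\|\Phi(W^{(p)})\|_F\le C\sqrt{k/p}$. Therefore

$$\|\mathbb E\Phi(W^{(n)})\|_F\le C(p/n)^2\sqrt{k/p}=C\eta^3\rho .$$

Substituting both estimates into (13) completes the proof. ∎

### C.6 Proof of Lemma 6

Since $I$ is critical, $K$ is orthogonal to $\mathcal L$. Write $H=B+H'$, where $B\succeq0$ is the spectral part of $H$ with eigenvalues greater than one. As in the proof of Lemma 4,

$$\operatorname{rank}B\le4\|A\|_F^2,\qquad\|H'\|_F\le2\|A\|_F .$$

Because $H\in\mathcal L$, we have $\langle K,H'\rangle=-\langle K,B\rangle$ and $\operatorname{dist}(B,\mathcal L)\le\|H'\|_F$. Thus

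$$|\langle K,H'\rangle|\le\tfrac4{14}\|A\|_F^2 .$$

Let $h$ be an eigenvalue of $H$ and let $\alpha=-h/(1+h)$ be the corresponding eigenvalue of $A$. If $h>1$, the corresponding eigenvalue of $A+H'$ is $\alpha$, and $|\alpha|\le2\alpha^2$. If $h\le1$, it is $(1+h)\alpha^2\in[0,2\alpha^2]$. So $A+H'$ has trace norm at most $2\|A\|_F^2$. By (2), with $K$ in place of $W$,

$$\big|F(A)-\|A\|_F^2\big|\le|\langle K,A^2\rangle|+|\langle K,A+H'\rangle|+|\langle K,H'\rangle|\le\frac{1+2+4}{14}\|A\|_F^2 .$$

This is the claim. ∎
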